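# A Two-Thirds Law for Worst-Case DOA Identifiability With Vector Sensor Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many fully polarized sources an electromagnetic vector sensor array is guaranteed to identify from noise-free data. This is governed by the largest number $\kappa$ such that any $\kappa$ steering vectors with distinct directions are independent. For $M$ ideal six-component sensors, the classical bound is $\kappa\le3M$. We prove that $\kappa\le2M+O(M^{8/9})$ for every geometry and every open field of view. We then show that sufficiently small arrays reach $2M-o(M)$ on the whole sphere after either of two generic perturbations, which may be arbitrarily slight. Displacing and tilting the three dipole–loop pairs of each sensor gives $\kappa\ge2M-O(\sqrt M)$. Keeping them collocated and giving each sensor a polynomial scalar pattern gives $\kappa\ge2M-3$. Both constructions are asymptotically optimal among arrays whose positions admit polynomial interpolation in degree $o(M)$, as generic positions do. The resulting limits are $2M+o(M)$ noncoherent and $M+o(M)$ coherent sources. Whether unperturbed sensors reach them is left open.

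**Index Terms**—Identifiability, Kruskal rank, polarization, rank ambiguity, vector sensor array processing.

## I. INTRODUCTION

An electromagnetic (EM) vector sensor measures the six components of the field at one point [1]. A basic question is how many directions-of-arrival (DOAs) an array of $M$ such sensors determines, whatever the directions and polarizations may be. The question reduces to linear independence of steering vectors [2], [3].

Tan, Ho and Nehorai showed that any three steering vectors of one sensor are independent, and that $3M$ sources can be ambiguous on any array [4], [5]. Guo *et al.* [6] used the CANDECOMP/PARAFAC (CP) decomposition to guarantee uniqueness for up to $M+\operatorname{rank}(\mathbf B)-2\le M+4$ noncoherent sources, where $\mathbf B$ collects the single-sensor steering vectors. They assumed that the underlying scalar array has no rank ambiguity, and they left open the range between their bound and $3M$. Recent work treats CP estimation with arbitrary vector sensor geometries [7] and ambiguities of thinned linear arrays [8]. To our knowledge, no published bound valid for all geometries improves the constant 3.

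This paper shows that the constant is at most 2, and that 2 is exact for two classes of slightly perturbed sensors. The natural unit is the collocated loop and dipole pair [9], of which a vector sensor contains three. Under the conditions of Theorems 1 and 2, each pair contributes asymptotically two thirds of an independent steering vector. Sensors with displaced elements have been studied for other reasons in, e.g., [10].

The lower bounds use an idea of Buczyński *et al.* [11] for constructing $k$-regular maps: limits of spans of colliding points form a much smaller family than the spans themselves. Their construction takes a generic linear projection on a small ball. Here the measurements must be antenna responses and the sources range over the whole sphere, so we shrink the array instead. The required dimension estimate is an analogue of Briançon's [12] for harmonic polynomials, and we prove it with the symplectic form on pairs of matrices familiar from [13]. The upper bounds rest on an explicit ambiguity that survives perturbation. Copies of it are combined by a separation of scales of the kind used in [14].

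Section II sets up the model. Section III states the two theorems, and Section IV applies them to noncoherent and coherent signals. Section V concludes. The main proofs are in the appendices.

## II. SYSTEM MODEL

Lengths are measured in units of wavelength$/2\pi$. A fully polarized plane wave has a direction $\mathbf u$ on the unit sphere $\mathbb S^2$ and an amplitude $\mathbf E\in\mathbb C^3\setminus\{0\}$ with $\mathbf u^T\mathbf E=0$.

An array consists of $n$ *pairs*. Pair $m$ is a dipole and a loop with a common position $\mathbf r_m\in\mathbb R^3$ and a common axis $\mathbf p_m\in\mathbb S^2$. Its response is

$$g_m(\mathbf u)\,e^{j\mathbf u^T\mathbf r_m}\begin{bmatrix}\mathbf p_m^T\mathbf E\\ \mathbf p_m^T(\mathbf u\times\mathbf E)\end{bmatrix}.\tag{1}$$

The known *pattern* $g_m$ is a complex polynomial that is not identically zero on $\mathbb S^2$. Pairs at the same position share their pattern. The array is *ideal* if all $g_m=1$. Stacking (1) gives the steering vector $\mathbf d(\mathbf u,\mathbf E)\in\mathbb C^{2n}$.

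Three pairs at one point with orthonormal axes form a *complete* vector sensor. For $M$ complete sensors, $n=3M$, and in a common frame $\mathbf d$ has the Kronecker structure $\mathbf a\otimes\mathbf b$. The ideal case is the model of [1], [6].

For a nonempty open set $\Omega\subseteq\mathbb S^2$, let $\kappa(\Omega)$ be the largest $k$ such that any $k$ steering vectors with distinct directions in $\Omega$ and arbitrary amplitudes are independent.

We separate the two circular polarizations in the usual way. The vectors $\mathbf F^\pm=\mathbf E\pm j\mathbf u\times\mathbf E$ range independently over the two complex lines $j\mathbf u\times\mathbf F=\pm\mathbf F$. The two outputs in (1) are equivalent to one output for each sign. Hence $\kappa(\Omega)<K$ if and only if, for one of the two signs, there are distinct $\mathbf u_1,\dots,\mathbf u_K\in\Omega$ and vectors $\mathbf F_k$, not all zero, such that

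$$j\mathbf u_k\times\mathbf F_k=\pm\mathbf F_k,\qquad\sum_{k=1}^Kg_m(\mathbf u_k)e^{j\mathbf u_k^T\mathbf r_m}\,\mathbf p_m^T\mathbf F_k=0\quad(m=1,\dots,n).\tag{2}$$

The *interpolation degree* of the array is the least $d$ such that polynomials of degree at most $d$ take arbitrary values at its distinct positions. For almost all positions $d\le(6n)^{1/3}$, and for a square grid $d\le2\sqrt n$. For linear and circular arrays, $d$ is of order $n$.

Finally, the array *shrunk by* $\epsilon>0$ has positions $\epsilon\mathbf r_m$, axes $\mathbf p_m$ and patterns $g_m(\epsilon\mathbf u)$.

## III. LINEAR INDEPENDENCE OF THE STEERING VECTORS

For ideal complete sensors, the classical bound reads $\kappa\le3M$. It is visible in (2), which has $3M$ equations and one complex unknown per direction. The first theorem exploits the freedom to move the directions.

**Theorem 1:** There is an absolute constant $C$ such that the following holds for every nonempty open $\Omega$.

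a) Every array of $M$ ideal complete vector sensors satisfies
$$\kappa(\Omega)\le2M+CM^{8/9}.$$

b) Every array of $n$ pairs with interpolation degree $d$, whatever its axes and patterns, satisfies
$$\kappa(\Omega)\le\tfrac23n+\tfrac43d+Cn^{2/3}.$$

*Proof:* See Appendix A. □

Up to scale, (2) has $4K-2$ real unknowns and $2n$ real equations. This count suggests that ambiguities should already appear near $K=n/2$. The next theorem shows that small arrays do much better.

**Theorem 2:**

a) For almost every choice of positions and axes of $n$ ideal pairs, there is an $\epsilon_0>0$ such that the array shrunk by any $\epsilon<\epsilon_0$ satisfies
$$\kappa(\mathbb S^2)\ge\tfrac23n-2\sqrt n-3.$$

b) Fix any distinct positions of $M\ge3$ complete vector sensors. For almost every choice of patterns of degree at most $2M$, there is an $\epsilon_0>0$ such that the array shrunk by any $\epsilon<\epsilon_0$ satisfies
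$$\kappa(\mathbb S^2)\ge2M-3.$$

*Proof:* See Appendix B. □

The exceptional sets have Lebesgue measure zero. In both parts, the array before shrinking can therefore be taken arbitrarily close to any prescribed array of ideal complete sensors.

Together, the theorems give $\kappa=\tfrac23n+O(n^{2/3})$ for almost every array of ideal pairs, once it is sufficiently shrunk. They also show that, for any positions with $d=o(M)$, the best value of $\kappa$ for complete sensors over all patterns and scales is $2M+o(M)$.

The proof of Theorem 1b) applies equally to the scalar manifold $(e^{j\mathbf u^T\mathbf r_m})_{m\le M}$. Every open $\Omega$ contains a dependent set of at most $\tfrac23M+\tfrac43d+O(M^{2/3})$ directions. The usual assumption that any $M$ scalar steering vectors are independent (A3 in [6]) thus fails on every open azimuth–elevation region when $M$ is large and $d\le M/5$.

## IV. APPLICATIONS TO UNIQUENESS IN DOA ESTIMATION

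A scene consists of $K$ sources with distinct DOAs in $\Omega$ and nonzero waveforms. It produces the data $\mathbf Y=\mathbf D\mathbf S^T$, where the columns of $\mathbf D$ are the steering vectors and those of $\mathbf S$ are the waveforms. The scene is *identifiable* if no other scene with at most $K$ sources produces $\mathbf Y$, apart from reordering and from scalar factors exchanged between amplitudes and waveforms. This is uniqueness within the physical model, which asks less than uniqueness of an unconstrained CP decomposition.

The following lemma is the polarized form of a standard criterion [2], [3], [15].

**Lemma 1:** Let $\kappa=\kappa(\Omega)\ge1$ and $1\le\rho\le K$. All scenes with $K$ sources and $\operatorname{rank}(\mathbf S)=\rho$ are identifiable if and only if $2K-\rho<\kappa$.

*Proof:* Let $2K-\rho<\kappa$, and suppose that a competing scene omits the direction $\mathbf u_1$. Choose $\mathbf x$ so that $\mathbf S^T\mathbf x$ has a nonzero first entry and $\rho-1$ zero entries. The two expressions for $\mathbf Y\mathbf x$ give a nontrivial relation among at most $2K-\rho+1\le\kappa$ directions, which is impossible. So the two scenes have the same directions. Since $K\le\kappa$, their contributions from each direction agree.

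Now let $2K-\rho\ge\kappa$. Take a minimal relation $\mathbf d_0+\dots+\mathbf d_\kappa=0$ and put $a=\min(K,\kappa)$. Give the first $a$ sources the steering vectors $\mathbf d_1,\dots,\mathbf d_a$, and give any others new directions. Let the first $K-\rho+1$ sources share a waveform $\mathbf s$, and choose the other waveforms to reach rank $\rho$. Subtracting $\sum_i\mathbf d_i\mathbf s^T=0$ removes $\min(a,K-\rho+1)$ sources and adds $\kappa+1-a$ new ones. The second number does not exceed the first, so the scene is not identifiable. □

### A. Noncoherent Signals

For $\rho=K$, the guaranteed number of sources is exactly $\kappa-1$. No geometry of $M$ ideal complete sensors guarantees more than $2M+O(M^{8/9})$ sources, however narrow the open field of view.

With the same $6M$ channels, the arrays of Theorem 2a) guarantee $2M-O(\sqrt M)$ sources and those of Theorem 2b) guarantee $2M-4$. These guarantees cover all distinct directions on the sphere and all polarizations.

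### B. Coherent Signals

For $\rho=1$, which includes a single snapshot, the guaranteed number is $\lfloor\kappa/2\rfloor$. It is at most $M+O(M^{8/9})$ for ideal complete sensors. The two constructions guarantee $M-O(\sqrt M)$ and $M-2$ sources, respectively. For comparison, the guarantee obtained from polarization smoothing in [6] covers at most six fully coherent sources.

## V. CONCLUSION

Large arrays of ideal complete vector sensors cannot approach the classical bound $3M$: every geometry has $\kappa\le2M+o(M)$. Sufficiently small arrays attain this value after a generic displacement and tilt of their pairs, or a generic perturbation of their patterns. It is optimal in both classes when $d=o(M)$.

We have not shown that exactly collocated, ideal sensors attain $2M-o(M)$. The results also concern exact uniqueness only. The ambiguities of Theorem 1 involve closely spaced directions, and Theorem 2 estimates neither $\epsilon_0$ nor the sensitivity to noise.

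## APPENDIX A: PROOF OF THEOREM 1

We use three known facts.

**F1 (Macaulay; see [16]).** Let $h$ be the Hilbert function of a graded quotient of a polynomial ring. If $h(t)\le t$, then $h(t+1)\le h(t)$. Consequently $h(i)\ge\min(i+1,h(t))$ for $i\le t$. If $\sum h=N$, then for $t\ge\sqrt{2N}$ we have $h(t)\le t$ and $h$ is nonincreasing. In two variables $h(t)\le t+1$, which also gives $\max h\le\sqrt{2N}$ and $h(t)\le2N/(t+1)$.

For a finite scheme $Z$ in affine space, let $H_Z(t)$ be the number of independent conditions that it imposes on polynomials of degree at most $t$. F1 applies to $h_Z(t)=H_Z(t)-H_Z(t-1)$.

**F2 (Davis [17]; see also [16]).** If $Z\subset\mathbb C^2$ and $h_Z(t)=h_Z(t+1)=c$ with $0<c\le t$, then there is a curve $G$ of degree $c$, possibly nonreduced, with $h_{Z\cap G}=\min(h_Z,c)$.

**F3 (Bézout inequality [18]).** The degrees of the irreducible components of a subset of $\mathbb C^3$ defined by polynomials of degree at most $\ell$ sum to at most $\ell^3$.

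Let $V\ne0$ be a finite-dimensional complex space of real-analytic functions near a point of $\mathbb R^2$. Let $H(t)$ be the rank on $V$ of Taylor truncation at degree $t$ at that point, and put $h(t)=H(t)-H(t-1)$. A *relation* consists of distinct real points $P_k$ and nonzero complex $c_k$ with $\sum c_kf(P_k)=0$ for all $f\in V$.

**Lemma 2:** Every neighborhood of the point contains a relation whose number of points is

$$2\sum_t\lceil h(t)/3\rceil+2\lceil\max h/3\rceil.\tag{A1}$$

*Proof:* Call a relation *regular* if the real differential of the map $(P_k,c_k)_k\mapsto(f\mapsto\sum c_kf(P_k))$ is onto the dual of $V$. Equivalently, only $f=0$ satisfies

$$f(P_k)=0,\qquad\operatorname{Re}\big(c_k\nabla f(P_k)\big)=0\qquad\text{for all }k.\tag{A2}$$

By the implicit function theorem, a regular relation persists, and stays regular, under small $C^1$ perturbations of the equations. It is also regular for every subspace of $V$.

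*Step 1: One block.* For $0\le i<\lceil\max h/3\rceil$, let $T_i=\{t:h(t)>3i\}$ and

$$V_i=\operatorname{span}\{x^tw^b:\ t\in T_i,\ 3i\le b\le3i+2\}.$$

Choose $|T_i|+1$ distinct positive numbers $x_l$. By Descartes' rule of signs, all maximal minors of $(x_l^t)_{l,\,t\in T_i}$ are nonzero. So there are nonzero real $\gamma_l$ with $\sum_l\gamma_lx_l^t=0$ for $t\in T_i$. Place the coefficient $\gamma_l$ at $(x_l,1)$ and the coefficient $j\gamma_l$ at $(x_l,2)$. This is a relation for $V_i$.

Let $f\in V_i$ satisfy (A2). Its vanishing at the points gives $f=w^{3i}(w-1)(w-2)A(x)$, with $A$ in the span of the $x^t$, $t\in T_i$. The $w$-derivatives give $\operatorname{Re}A(x_l)=0$ on the first line and $\operatorname{Im}A(x_l)=0$ on the second. Hence $A=0$, and the relation is regular.

*Step 2: Combining blocks.* In block $i$, multiply the $w$-coordinates by $\tau^{-i}$ and the coefficients by $\tau^{\omega_i}$, where $\omega_i=(3i^2+2i)/2$. Its contribution to the equation for $x^tw^b$ is multiplied by $\tau^{\omega_i-ib}$. Since $\omega_{i+1}-\omega_i=3i+5/2$, this exponent has a unique minimum, at $i=\lfloor b/3\rfloor$.

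Divide each equation by its dominant factor. As $\tau\to0$, the system converges locally in $C^1$ to the decoupled systems of Step 1. For small $\tau>0$ we obtain a regular relation for $\bigoplus V_i$. It has $\sum_i2(|T_i|+1)$ distinct points, all with $x>0$. This number equals (A1).

*Step 3: Transfer to $V$.* Use coordinates $(y_1,y_2)$ centered at the given point. The degree-$t$ Taylor terms of the functions in $V$ that vanish to order at least $t$ form a space $\Lambda_t$ of binary forms, of dimension $h(t)$. Rotate the coordinates so that the Wronskian of each nonzero $\Lambda_t$ does not vanish at the direction $(1,0)$. Then $V$ has a basis $f_{t,b}$, $0\le b<h(t)$, whose lowest forms are $y_1^{t-b}y_2^b$ plus terms with higher powers of $y_2$. Therefore

$$\delta^{-t}\eta^{-b}f_{t,b}(\delta x,\delta\eta xw)=x^tw^b+O(\eta)+O(\delta\eta^{-b})$$

locally in $C^1$. The limit monomials lie in $\bigoplus V_i$. Taking $\eta$ small and then $\delta$ small gives a relation for $V$ in the prescribed neighborhood. Its points are distinct because $x>0$. □

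We parametrize the sphere by the stereographic coordinate $z$:

$$\mathbf e(z)=[1-z^2,\ j(1+z^2),\ -2z]^T,\qquad\mathbf u=s\,\mathbf e(z)-\tfrac12\mathbf e'(z),\qquad s=\frac{\bar z}{1+z\bar z}.$$

Direct computation gives $j\mathbf u\times\mathbf e=\mathbf e$ and $\mathbf e^T\mathbf e=\mathbf e^T\mathbf e'=0$. For a set $R$ of positions, define

$$V_R=\operatorname{span}\{z^ag_{\mathbf r}(\mathbf u)e^{j\mathbf u^T\mathbf r}:\ \mathbf r\in R,\ a=0,1,2\}.$$

**Lemma 3:** Let $R$ have $m$ points and interpolation degree at most $d$. If $t\ge d+8m^{2/3}$, then Taylor truncation at degree $t$ has rank $3m$ on $V_R$ for a dense open set of base points $z$.

*Proof: Step 1: Reduction to interpolation.* Regard $z$ and $s$ as independent complex variables. They are local coordinates on the complexified sphere, and the minors of the Taylor matrix are entire in $(z,s)$. A nonzero minor cannot vanish on an open part of the real sphere. It therefore suffices to find one complex base point with rank $3m$.

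Put $z=z_0+\zeta/T$ and $s=T+\theta$, and let $T\to\infty$. Up to an additive constant, $\mathbf u^T\mathbf r$ tends to $\zeta X_{\mathbf r}+\theta Y_{\mathbf r}$, where

$$(X_{\mathbf r},Y_{\mathbf r})=\pi(\mathbf r)=\big(\mathbf r^T\mathbf e'(z_0),\ \mathbf r^T\mathbf e(z_0)\big).$$

The map $\pi$ is the projection along $\mathbf e(z_0)$. After excluding finitely many $z_0$, the $Y_{\mathbf r}$ are distinct and the leading coefficient in $s$ of each pattern is nonzero at $z_0$. Each pattern, divided by its value at the base point, then tends to 1.

Replace $1,z,z^2$ by $1,\zeta,\zeta^2$. After normalization, the generators of $V_R$ converge to $\zeta^ae^{j(\zeta X_{\mathbf r}+\theta Y_{\mathbf r})}$. Up to nonzero scalings, the Taylor matrix of these limits represents the conditions

$$G=\partial_XG=\partial_X^2G=0\quad\text{on }\pi(R)$$

for polynomials $G(X,Y)$ of degree at most $t$. These conditions define a scheme $Z$ of length $3m$. It remains to choose $z_0$ with $H_Z(t)=3m$.

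*Step 2: Points on plane curves.* We claim that, for all but finitely many $z_0$, every plane curve of degree $\ell$ contains at most $\ell(d+1)+\ell^3$ points of $\pi(R)$. Only finitely many subsets of $R$ and values of $\ell$ matter. It is thus enough to bound a subset $R'$ that lies on cylinders of degree at most $\ell$ with infinitely many directions $\mathbf e(z_0)$.

Consider the common zeros of all polynomials of degree at most $\ell$ vanishing on $R'$. A surface component would be invariant under translation in three independent directions, which is impossible. Let $\Gamma$ be the union of the curve components that contain at least two points of $R'$. By F3, at most $\ell^3$ points of $R'$ lie outside $\Gamma$.

On the product of any two components of $\Gamma$, equal or not, $(\mathbf r-\mathbf r')^T(\mathbf r-\mathbf r')$ is not identically zero, because the product contains a pair of distinct real points. Its zero set therefore has dimension at most one. Hence only finitely many directions $\mathbf e(z_0)$ are parallel to $\mathbf r-\mathbf r'$ for infinitely many pairs of distinct points of $\Gamma$.

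Avoid these directions and the points at infinity of $\Gamma$. Then $\pi$ is injective on $\Gamma$ outside a finite set and preserves its degree, so $\deg\Gamma\le\ell$. A component of degree $\ell_i$ contains at most $\ell_id+1$ points of $R$, by Bézout's theorem and the definition of $d$. This proves the claim.

*Step 3: The Hilbert function.* Let $G=\prod G_i^{a_i}$ have degree $c$, with irreducible factors $G_i$ of degrees $\ell_i$. At most $c^2$ points of $\pi(R)$ lie on a component $Y=\text{const}$, or at a common zero of the product of the other $G_i$ and its $X$-derivative. At any other point of $\pi(R)$ on $G_i$, the length of $Z\cap G$ is at most $a_i$. By Step 2,

$$\operatorname{length}(Z\cap G)\le c(d+1)+c^3+3c^2.$$

If $h_Z(t)=h_Z(t+1)=c$ with $0<c\le t$, F1 and F2 give a curve for which this length is at least $c(t+1)-c(c-1)/2$. Hence $t\le d+5c^2$.

For $t\ge d+6m^{2/3}$, F1 gives $h_Z(t)\le m^{1/3}$, so no such repetition can occur. From there on $h_Z$ decreases strictly until it vanishes. Thus $H_Z(t)=3m$ for $t\ge d+8m^{2/3}$. □

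*Proof of Theorem 1:* Let $R$ be the set of positions. Let $V\subseteq V_R$ be spanned by the $n$ functions $g_m(\mathbf u)e^{j\mathbf u^T\mathbf r_m}\mathbf p_m^T\mathbf e(z)$. A relation for $V$ solves (2) with $\mathbf F_k=c_k\mathbf e(z_k)$. Choose a base point in $\Omega$ at which all Taylor ranks of $V$, and of $V_{R'}$ for every $R'\subseteq R$, are maximal.

We first check that F1 applies to $h$. The ranks are constant near the base point. So any $f\in V$ vanishing there to order at least $t$ extends to a smooth family $f_P\in V$ vanishing to order at least $t$ at $P$. Differentiate the identities $\partial^\alpha f_P(P)=0$, $|\alpha|<t$, with respect to $P$. This shows that both partial derivatives map $\Lambda_t$ into $\Lambda_{t-1}$. Thus $\bigoplus\Lambda_t$ is dual to a graded quotient of a polynomial ring in two variables. In particular, $\max h\le\sqrt{2n}$.

Lemma 2 now yields

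$$\kappa(\Omega)\le\tfrac23n+\tfrac43\,\#\{t:3\nmid h(t)\}+O(\sqrt n).\tag{A3}$$

By Lemma 3, $h(t)=0$ for $t>\lceil d+8n^{2/3}\rceil$. This proves b).

For a), we may assume that the $M$ positions are distinct. Then $V=V_R$. Up to a factor depending only on $\mathbf r$, the Taylor coefficients of degree at most $t$ of $z^ae^{j\mathbf u^T\mathbf r}$ are polynomials of degree at most $t$ in $\mathbf r$. So $H(t)\le3H_R(t)$.

Conversely, $R$ contains $H_R(t)$ points with interpolation degree at most $t$. Lemma 3 applied to them gives $3H_R(t)\le H(t+W)$, where $W=\lceil8M^{2/3}\rceil$. Therefore

$$0\le\chi(t):=3H_R(t)-H(t)\le H(t+W)-H(t).\tag{A4}$$

Both $h$ and $h_R$ are nonincreasing for $t\ge\sqrt{6M}$. Suppose that $h(t)=c$ with $3\nmid c$ for $t_1<t\le t_2$, where $t_1\ge\sqrt{6M}$. By (A4), $0\le\chi\le cW$ on $[t_1,t_2]$. The increments $3h_R(t)-c$ of $\chi$ form a nonincreasing sequence of nonzero integers. Hence $t_2-t_1\le2cW$.

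Moreover, $h(t)>c_0$ holds for at most $3M/c_0$ values of $t$. The count in (A3) is thus $O(\sqrt M+M/c_0+c_0^2W)$. Taking $c_0=\lceil M^{1/9}\rceil$ proves a). □

## APPENDIX B: PROOF OF THEOREM 2

For a function on $\mathbb R^3$, put $f^*(\mathbf r)=\overline{f(-\mathbf r)}$. Write $\mathcal D(\cdot)$ for the complex span of the listed polynomials, or of their components, and of all their derivatives. Dimensions of semialgebraic sets are real dimensions. We use their decomposition into finitely many smooth strata and the usual bounds on dimensions of images and fibers [19].

**Lemma 4:** Suppose that the array shrunk by $\epsilon$ has $\kappa(\mathbb S^2)<K$ along a sequence $\epsilon\to0$. Then there is a nonconstant complex harmonic polynomial $\phi$ such that

$$\dim\mathcal D(\nabla\phi,\nabla\phi^*)\le K,\tag{B1}$$

$$\mathbf p_m^T\big(g_m(-j\nabla)\nabla\phi\big)(\mathbf r_m)=0\qquad(m=1,\dots,n).\tag{B2}$$

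*Proof:* For each $\epsilon$ take a solution of (2). Let $\mathcal E_\epsilon$ be the span of the $K$ functions $e^{j\epsilon\mathbf u_k^T\mathbf r}$. It is invariant under differentiation and under $*$.

For any indices $i_1,\dots,i_K$, the operator $\prod_k(\partial_{i_k}-j\epsilon u_{k,i_k})$ annihilates $\mathcal E_\epsilon$. Every derivative of order $K$ is therefore a combination of lower derivatives with coefficients $O(\epsilon)$. The derivatives of order less than $K$ thus satisfy a linear differential system with bounded coefficients.

It follows that $f\in\mathcal E_\epsilon$ is determined by its Taylor polynomial of degree $K-1$ at the origin. If these polynomials converge as $\epsilon\to0$, the functions converge to the same limit, locally uniformly with all derivatives.

Along a subsequence, $\mathcal E_\epsilon$ therefore converges to a $K$-dimensional space $\mathcal P$ of polynomials. It is again invariant under differentiation and under $*$.

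The field $\mathbf F_\epsilon=\sum_k\mathbf F_ke^{j\epsilon\mathbf u_k^T\mathbf r}$ is nonzero and divergence-free, and $\nabla\times\mathbf F_\epsilon=\pm\epsilon\mathbf F_\epsilon$. Normalize its Taylor polynomial and pass to a further subsequence. The limit is a nonzero field with components in $\mathcal P$, zero curl and zero divergence. It equals $\nabla\phi$ for a harmonic polynomial $\phi$, which satisfies (B1). Equation (B2) is the limit of (2). □

**Lemma 5:** The harmonic polynomials with $\dim\mathcal D(\phi,\phi^*)\le L$ form a semialgebraic set of dimension at most $3L$. Those with real coefficients form a set of dimension at most $\tfrac32L+2\sqrt{3L}$.

*Proof:* These polynomials have degree less than $L$ and are defined by rank conditions, so both sets are semialgebraic. We bound the tangent space of a smooth stratum at a suitable point $\phi\ne0$.

*Step 1: Commuting matrices.* Let $\mathcal S=\mathbb C[a,b]$, and let $\mathcal S_0$ be its subring of even polynomials. The substitution

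$$\nabla\mapsto(a^2-b^2,\ j(a^2+b^2),\ -2ab)$$

identifies $\mathcal S_0$ with the constant-coefficient differential operators modulo the Laplacian. A harmonic polynomial $f$ is determined by the functional $\langle f,q\rangle=(qf)(0)$ on $\mathcal S_0$. Differentiating $f$ corresponds to multiplying $q$.

The annihilator $I\subset\mathcal S_0$ of $\mathcal D(\phi,\phi^*)$ is an ideal of codimension $L_0\le L$. The algebra $\mathcal A=\mathcal S/I\mathcal S$ is finite-dimensional, and $a,b$ are nilpotent in it. Its even part is $\mathcal A_0=\mathcal S_0/I$. Let $L_1$ be the dimension of its odd part.

Restrict to an open piece of the stratum on which the codimensions of all $I\mathcal S+(a,b)^k$ are constant. After shrinking this piece, a fixed set of monomials is a basis of $\mathcal A$ adapted to the powers of $(a,b)$. Multiplication by $a$ and $b$ is then given by commuting, strictly triangular, parity-reversing matrices $X=(X_1,X_2)$. We have

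$$\langle\phi,q\rangle=\lambda\,q(X)\mathbf 1,\qquad\langle\phi^*,q\rangle=\mu\,q(X)\mathbf 1,\tag{B3}$$

where $\mathbf 1$ is the unit of $\mathcal A$ and $\lambda,\mu$ are linear forms on $\mathcal A_0$. The data $X,\lambda,\mu$ vary smoothly on the piece.

*Step 2: A space containing the tangent vectors.* Fix a point of the piece. Let $\mathcal Z$ be the space of strictly triangular, parity-reversing pairs $U=(U_1,U_2)$ with

$$[U_1,X_2]+[X_1,U_2]=0.\tag{B4}$$

For any pair satisfying (B4), the matrices $X+tU$ commute modulo $t^2$. Let $\delta_U(q)$ be the coefficient of $t$ in $q(X+tU)$.

Let $\mathcal N$ be the complex space of all pairs of functionals

$$q\mapsto\big(\lambda'q(X)\mathbf 1+\lambda\,\delta_U(q)\mathbf 1,\ \ \mu'q(X)\mathbf 1+\mu\,\delta_U(q)\mathbf 1\big),\tag{B5}$$

where $\lambda',\mu'$ are linear forms on $\mathcal A_0$ and $U\in\mathcal Z$. Differentiating (B3) shows that $(\dot\phi,\dot\phi^*)\in\mathcal N$ for every tangent vector $\dot\phi$.

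For $q'\in\mathcal S_0$ we have $q'(X)U\in\mathcal Z$ and

$$\delta_U(q'q)=\delta_U(q')\,q(X)+\delta_{q'(X)U}(q).$$

Hence $\mathcal N$ is invariant under differentiation.

*Step 3: $\dim\mathcal N\le3L$.* Let $\mathcal B$ be the space of pairs $([B,X_1],[B,X_2])$ with $B$ parity-preserving. These pairs satisfy (B4). A matrix $B$ commuting with $X$ is determined by $B\mathbf 1\in\mathcal A_0$, so

$$\dim\mathcal B\ge L_0^2+L_1^2-L_0.$$

For $U\in\mathcal B$, write $B\mathbf 1=q_B(X)\mathbf 1$ with $q_B\in\mathcal S_0$. Then

$$\delta_U(q)\mathbf 1=[B,q(X)]\mathbf 1=(B-q_B(X))\,q(X)\mathbf 1.$$

Such a $U$ can be absorbed into $\lambda',\mu'$ in (B5). Thus $\dim\mathcal N\le2L_0+\dim\big((\mathcal Z+\mathcal B)/\mathcal B\big)$.

The form $\omega(U,U')=\operatorname{tr}(U_1U_2'-U_2U_1')$ is symplectic on the $4L_0L_1$-dimensional space of parity-reversing pairs. It vanishes on $\mathcal Z\times\mathcal Z$ by strict triangularity. Also,

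$$\omega\big(([B,X_1],[B,X_2]),U\big)=\operatorname{tr}\big(B([X_1,U_2]+[U_1,X_2])\big)=0$$

whenever $U$ satisfies (B4). So $\mathcal Z+\mathcal B$ is isotropic and has dimension at most $2L_0L_1$. It follows that

$$\dim\mathcal N\le3L_0-(L_0-L_1)^2\le3L.$$

The involution $*$ is antilinear, so real-independent tangent vectors $\dot\phi$ give complex-independent pairs $(\dot\phi,\dot\phi^*)$. This proves the first assertion.

*Step 4: Real coefficients.* Let the stratum consist of real polynomials, and let $\mathcal T$ be the complex span of its tangent space. Its complex dimension is the dimension of the stratum. Write $\check f(\mathbf r)=f(-\mathbf r)$.

The space $\mathcal N$ contains $(f,\check f)$ for all $f\in\mathcal T$. For any directional derivative $\partial_{\mathbf v}$, it therefore contains $(f,-\check f)$ for all $f\in\partial_{\mathbf v}\mathcal T$. These two subspaces meet only at zero, so

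$$2\dim\mathcal T-\dim(\mathcal T\cap\ker\partial_{\mathbf v})\le3L.\tag{B6}$$

The first components of $\mathcal N$ are annihilated by an ideal of $\mathcal S_0$ of codimension at most $3L$. Put $k=\lfloor\sqrt{3L}\rfloor$. The even polynomials of degree at most $2k$ have dimension $(k+1)^2>3L$, so this ideal contains some $q_0\ne0$ of degree at most $2k$.

Choose $\mathbf v\in\mathbb C^3$ so that the quadratic form $q_{\mathbf v}$ representing $\partial_{\mathbf v}$ is coprime to $q_0$. The space $\mathcal T\cap\ker\partial_{\mathbf v}$ annihilates the ideal $(q_0,q_{\mathbf v})$ of $\mathcal S_0$, whose codimension is at most $4k$ by Bézout's theorem. Now (B6) gives $\dim\mathcal T\le\tfrac32L+2k$. □

*Proof of Theorem 2a):* Let $K=\lceil\tfrac23n-2\sqrt n-3\rceil$, which we may assume positive. Put $L=K+2\le\tfrac23n-2\sqrt n$. By Lemma 4, it suffices to show that the arrays admitting a solution of (B1) and (B2) form a set of dimension less than $5n$ in $(\mathbb R^3\times\mathbb S^2)^n$.

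Condition (B1) implies $\dim\mathcal D(\phi,\phi^*)\le L$. Write $\phi=\phi_1+j\phi_2$ with $\phi_1,\phi_2$ real. Condition (B2) says that every pair belongs to

$$Q_\phi=\{(\mathbf r,\mathbf p):\ \mathbf p^T\nabla\phi_1(\mathbf r)=\mathbf p^T\nabla\phi_2(\mathbf r)=0\}.$$

Suppose first that $\nabla\phi_1\times\nabla\phi_2\not\equiv0$. The sets on which the two gradients have rank 2, 1 and 0 have dimensions at most 3, 2 and 1. The last bound holds because a harmonic function whose gradient vanishes on a piece of analytic surface is constant, by uniqueness in the Cauchy problem. Over these three sets, the admissible $\mathbf p$ have dimensions 0, 1 and 2. Hence $\dim Q_\phi\le3$. By Lemma 5, the arrays arising in this case have dimension at most $3L+3n<5n$.

Suppose next that $\nabla\phi_1\times\nabla\phi_2\equiv0$, with $\phi_1$ nonconstant, say. Locally $\phi_2=\Psi(\phi_1)$, and harmonicity gives $\Psi''|\nabla\phi_1|^2=0$. So $\nabla\phi$ is a constant multiple of $\nabla\phi_1$, and we may take $\phi$ real. Now $\dim Q_\phi\le4$. By Lemma 5, the arrays arising in this case have dimension at most

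$$\tfrac32L+2\sqrt{3L}+4n\le5n-3\sqrt n+2\sqrt{2n}<5n.\qquad\square$$

*Proof of Theorem 2b):* Let $K=2M-3$. For complete sensors, (B2) says that $g(-j\nabla)\nabla\phi$ vanishes at each sensor, where $g$ is that sensor's pattern.

Let $\sigma\in\{1,2,3\}$ be the dimension of the span of the three first derivatives of $\phi$. These derivatives have degree less than $K$, so the condition imposes exactly $\sigma$ independent complex linear equations on each pattern. It suffices to show that the polynomials satisfying (B1) with a given $\sigma$, modulo additive constants and complex scaling, have dimension less than $2\sigma M$.

For $\sigma=3$, Lemma 5 gives the bound $3(K+2)<6M$.

For $\sigma=2$, we have $\partial_{\mathbf v}\phi=0$ for some complex direction $\mathbf v$. There are two cases.

- If $\mathbf v^T\mathbf v\ne0$, then $\phi=f_1(\ell_1)+f_2(\ell_2)$, where $\ell_1,\ell_2$ are the two isotropic linear forms annihilated by $\partial_{\mathbf v}$. Condition (B1) gives $\deg f_1+\deg f_2\le K+1$. Including the four real parameters of $\mathbf v$, the dimension is at most $2K+4$.
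- If $\mathbf v^T\mathbf v=0$, let $k=\deg\phi$. The spaces $\mathcal D(\nabla\phi)$ and $\mathcal D(\nabla\phi^*)$ have dimension at least $k$. Their intersection is annihilated by $\partial_{\mathbf v}$ and $\partial_{\bar{\mathbf v}}$, so it consists of affine functions of one real coordinate. Thus $2k-2\le K$. The harmonic polynomials annihilated by $\partial_{\mathbf v}$ have two complex dimensions in each positive degree, and $\mathbf v$ has two real parameters. The dimension is at most $2(2k-1)+2\le2K+4$.

In both cases the bound is $2K+4<4M$.

For $\sigma=1$, we have $\phi=f(\ell)$ with $\ell$ linear. If $f$ has degree one, the dimension is $4<2M$. Otherwise $\ell$ is isotropic, and so it is not proportional to $\bar\ell$. With $k=\deg f$, (B1) gives $2k-1\le K$. The dimension is then at most $2(k-1)+2\le K+1<2M$. □
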